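\documentclass[prl,twocolumn,floatfix]{revtex4}

\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}

\title{Dissipation and relative entropy from a single balance law}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kawai, Parrondo and Van den Broeck showed that a time-reversible
Hamiltonian system, driven out of canonical equilibrium, satisfies
$\langle W\rangle-\Delta F=kT\,D(\rho\|\widetilde\rho)$, where the forward
and backward densities are compared at any one stage of the protocol. This
letter derives their identity from one balance law: along a trajectory,
$H+kT\ln f$ changes by the work done, for every positive density $f$ carried
by the dynamics. For smooth motion, the proof consists of one sign check and
one application of the chain rule. It is about as long as the original, but
needs less. Conservation of volume and of energy are replaced by the single,
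weaker condition that equilibrium be stationary. Among smooth, globally
defined, reversible deterministic dynamics, this condition is also necessary
for the identity to hold for all protocols.
\end{abstract}

\maketitle

The work relations of Jarzynski and Crooks~\cite{jarzynski,crooks} turned
the second law, an inequality, into a consequence of exact equalities. One
of the most transparent of these is due to Kawai, Parrondo and Van den
Broeck~\cite{kpv}. The purpose of this letter is to prove it from as little
as possible.

Let a control parameter be driven from $\lambda_A$ to $\lambda_B$, starting
from canonical equilibrium at temperature $T$. In a second, backward
experiment, let the schedule be run in reverse, starting from canonical
equilibrium at $\lambda_B$ and the same temperature. Call the two phase space
densities $\rho$ and $\widetilde\rho$, and label both by the time $t$ of the
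forward schedule. For an isolated, time-reversible Hamiltonian system, the
theorem of Ref.~\cite{kpv} states that, at every $t$,
\begin{eqnarray}
\langle W\rangle-\Delta F
&=& kT\int dq\,dp\;\rho(q,p,t)
\ln\frac{\rho(q,p,t)}{\widetilde\rho(q,-p,t)}\nonumber\\
&\equiv& kT\,D(\rho\|\widetilde\rho).
\label{eq:main}
\end{eqnarray}
Here $W$ is the work done over the whole forward experiment,
$\Delta F=F_B-F_A$ is the difference of equilibrium free energies, and $D$ is
the relative entropy. A version for distributions of entire paths had
appeared in Ref.~\cite{rare}.

The known proofs are already short. The original one, also followed in
Ref.~\cite{wei}, pairs each trajectory with a reversed one, applies
Liouville's theorem to both, and then uses the energy balance. A second
proof~\cite{pvk} splits $D$ into two integrals and shows by partial
integration that each is conserved. A third route compares the two path
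measures by changes of variables~\cite{cjps}. The proof below follows one
trajectory and keeps account of one quantity, a free energy. It combines two
known ideas. The first is that the reflected backward density obeys the
forward equation~\cite{pvk}. The second is the balance law itself, which for
the forward density is Eq.~(32) of Vaikuntanathan and Jarzynski~\cite{lag}
and goes back to Refs.~\cite{master,hummer}.

Write $x=(q,p)$. Let $H(x;\lambda)$ be even in $p$, let the partition
functions $Z_A$ and $Z_B$ be finite, and put $F=-kT\ln Z$. For now, take $H$
and the protocol $\lambda(t)$ to be smooth, with the motion through every
point defined on the whole interval $0\le t\le\tau$. Nonsmooth dynamics are
treated below. The work is the time integral of the power
$\partial_tH=\dot\lambda\,\partial_\lambda H$ along the trajectory. The
density $\rho$ is smooth and positive, and it solves the continuity equation
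$\partial_tf+\nabla\cdot(fv)=0$ with velocity
$v=(\partial_pH,-\partial_qH)$, that is,
\begin{equation}
\partial_t f+\partial_q\cdot(f\,\partial_pH)
-\partial_p\cdot(f\,\partial_qH)=0 .
\label{eq:cont}
\end{equation}
Each term contains exactly one derivative with respect to $t$ or $p$, so
reversing both the clock and the momenta leaves the equation unchanged. Since
$\widetilde\rho$ solves it in the reversed time $\tau-t$, the function
\[
\sigma(q,p,t)=\widetilde\rho(q,-p,t)
\]
is a second positive solution of Eq.~(\ref{eq:cont}).

For any positive solution $f$, define $\phi_f=H+kT\ln f$. Along a forward
trajectory $x_t$, the chain rule and Eq.~(\ref{eq:cont}) give the balance law
\begin{equation}
\frac{d\phi_f}{dt}
=\partial_tH+\big(v\cdot\nabla H-kT\,\nabla\cdot v\big)
=\partial_tH ,
\label{eq:balance}
\end{equation}
because both terms in the parentheses vanish for
$v=(\partial_pH,-\partial_qH)$. Thus $\phi_f$ changes by the work done,
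whichever solution is used. When $f$ is canonical, $\phi_f$ is the constant
$F$. Hence $\phi_\rho=F_A$ at time $0$ and $\phi_\sigma=F_B$ at time $\tau$.
Count the work with $\rho$ up to time $t$, and with $\sigma$ afterwards:
\begin{equation}
W=\big[\phi_\rho\big]_0^t+\big[\phi_\sigma\big]_t^\tau
=\Delta F+kT\ln\frac{\rho(x_t,t)}{\sigma(x_t,t)} .
\label{eq:point}
\end{equation}
The point $x_t$ has density $\rho(\cdot,t)$, so the average of
Eq.~(\ref{eq:point}) is Eq.~(\ref{eq:main}). This completes the proof.

Four comments describe its scope. First, the last average always exists. The
bound $\rho\ln(\sigma/\rho)\le\sigma$ shows that the negative part of the
logarithm in Eq.~(\ref{eq:point}) has mean at most one. The two sides of
Eq.~(\ref{eq:main}) are therefore finite and equal, or both $+\infty$. No
assumption of finite entropy or of vanishing boundary terms is needed. Also,
since $v\cdot\nabla H=0$, the work used here equals the total change of $H$,
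as in Ref.~\cite{kpv}.

Second, the cases set aside above are covered too. In a sudden quench, $x$
and $f$ do not change, while $H$ jumps by the work. The integrated balance
law therefore survives, and it is all that Eq.~(\ref{eq:point}) uses. For
hard walls, rough potentials or other time reversals, take the dynamics to
have the properties assumed in Ref.~\cite{kpv}. Up to null sets, the motion
is given by invertible, volume-preserving maps $U_t:x_0\mapsto x_t$, and the
work is the change of $H$. The backward experiment goes from stage $\tau$ to
stage $t$ by the map $\theta U_tU_\tau^{-1}\theta$, where $\theta$ is a
volume-preserving involution that leaves $H$ invariant. Then
$\sigma(x,t)=\widetilde\rho(\theta x,t)$ is the image of
$\sigma(\cdot,\tau)$ under $U_tU_\tau^{-1}$. Both $\rho$ and $\sigma$ are
thus constant along almost every forward trajectory. Again $\phi_\rho$ and
$\phi_\sigma$ change by the work, and Eq.~(\ref{eq:point}) follows.

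Third, the smooth proof does not need the two terms in the parentheses of
Eq.~(\ref{eq:balance}) to vanish separately. It needs only
\begin{equation}
v\cdot\nabla H=kT\,\nabla\cdot v,
\quad\text{i.e.,}\quad
\nabla\cdot\big(e^{-H/kT}v\big)=0 .
\label{eq:stat}
\end{equation}
This says that the canonical state is stationary at fixed $\lambda$. It is
the hypothesis under which Sch\"oll-Paschinger and Dellago~\cite{dellago}
proved the Jarzynski equality. Consider then any smooth dynamics
$\dot x=v(x;\lambda)$ on $\mathbb{R}^d$ with globally defined motion, and any
smooth $H$ with finite partition functions. Keep the definition of work as
the integral of $\partial_tH$. Assume reversibility:
\[
H(\theta x;\lambda)=H(x;\lambda),\qquad
v(\theta x;\lambda)=-\theta v(x;\lambda),
\]
where $\theta$ changes the signs of some coordinates. In each term
$\partial_i(fv_i)$ of the continuity equation, exactly one of $\partial_i$
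and $v_i$ is odd under $\theta$. So $\sigma(x,t)=\widetilde\rho(\theta x,t)$
is again a solution, and Eq.~(\ref{eq:stat}) implies Eq.~(\ref{eq:main}) by
the same proof.

Fourth, within this class the condition cannot be weakened. Suppose that
Eq.~(\ref{eq:main}) holds for all protocols, and keep $\lambda$ constant for
a time $\tau$. Then $W=\Delta F=0$. At $t=\tau$, the relative entropy of
$\rho$ with respect to the canonical density therefore vanishes, so the two
coincide~\cite{cover}. As $\tau$ is arbitrary, the canonical density is
stationary. Hence \emph{for these dynamics, Eq.~(\ref{eq:main}) holds for all
protocols if and only if Eq.~(\ref{eq:stat}) holds for all $\lambda$.}

The coarse-grained bounds follow from Eq.~(\ref{eq:point}) by the argument of
Ref.~\cite{kpv}, recalled here for completeness. Divide phase space into
finitely many cells of positive volume, and let $\rho_j$ and $\sigma_j$ be the
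weights of cell $j$ at time $t$. Conditioned on $x_t$ lying in that cell, the
mean of $\sigma/\rho$ is $\sigma_j/\rho_j$. Concavity of the logarithm then
gives
\begin{equation}
\langle W\rangle_j\ge\Delta F+kT\ln\frac{\rho_j}{\sigma_j}
\ge-\langle\widetilde W\rangle_j .
\label{eq:cell}
\end{equation}
The second inequality is the first with the two experiments exchanged, the
backward work $\widetilde W$ being conditioned on the reflected cell.
Summing the first with weights $\rho_j$ yields
\[
\langle W\rangle-\Delta F\ge kT\sum_j\rho_j\ln\frac{\rho_j}{\sigma_j}.
\]
For $\Delta F=0$ and $\rho_j=1/2$, the second reads
$\langle\widetilde W\rangle_j\ge kT\ln(2\sigma_j)$, which tends to Landauer's
bound $kT\ln2$ as $\sigma_j\to1$.

An example shows that Eq.~(\ref{eq:stat}) is strictly weaker than the two
conservation laws it replaces. Take an oscillator with a smoothly varying
spring constant $\lambda(t)>0$, coupled to a Nos\'e--Hoover thermostat:
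\[
\dot q=p,\qquad \dot p=-\lambda q-\xi p,\qquad \dot\xi=p^2-kT .
\]
Put $H=(p^2+\lambda q^2+\xi^2)/2$. The system is reversible under
$\theta(q,p,\xi)=(q,-p,-\xi)$, and
\[
\nabla\cdot v=-\xi,\qquad v\cdot\nabla H=-kT\xi .
\]
The motion exists on $[0,\tau]$, since
$|dH/dt|=|\dot\lambda q^2/2-kT\xi|\le C(1+H)$ for some constant $C$. Volume
is not conserved and the work is not the change of $H$, so two premises of
the original proof fail. Yet Eq.~(\ref{eq:stat}) holds, and with it
Eq.~(\ref{eq:main}), for the densities in $(q,p,\xi)$ at every intermediate
time. The case $t=\tau$ for Nos\'e--Hoover dynamics is in
Ref.~\cite{esposito}.

It remains to say exactly what has been simplified. The function $\phi_f$ is
not new. It is the free energy associated with the trajectory
entropy~\cite{seifert}, used for instance in Ref.~\cite{wimsatt}. The step
taken here is to apply its balance law to $\rho$ and to $\sigma$ on
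complementary parts of a single trajectory. For smooth dynamics this requires
no pairing of trajectories, change of variables, partial integration or
invariance property of relative entropy. Apart from reversibility, its one
dynamical input is equivalent to the conclusion.

The gain lies in these prerequisites, and it is modest. The proof in
Ref.~\cite{kpv} takes only a few lines, and by length alone the present one
does not improve on it. For a Hamiltonian system, Eq.~(\ref{eq:stat}) is
checked through the local forms of Liouville's theorem and of energy
conservation, and the sign check is the local form of microscopic
reversibility. In the nonsmooth setting of the second comment, the argument
is a rearrangement of the original one.

\end{document}
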